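# Private Prediction Is Almost No Harder than Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bun, Cohen and Desai showed, under cryptographic assumptions, that an efficient online learner cannot in general be turned into an efficient differentially private PAC learner. We show that a generic conversion does exist if the hypothesis need not be released. Any online learner, and indeed any PAC learner, can be turned into a private *predictor* that answers $T$ adversarially and adaptively chosen queries while remaining accurate on the training distribution. For mistake bound $M$ and error $\alpha$, it uses $M^{O(\log(1/\alpha))}\log T$ examples, up to polynomial factors in the remaining parameters, and polynomially many calls to the learner per query. The conversion is therefore efficient for every constant error. For unrestricted query streams, earlier generic efficient constructions needed about $\sqrt T$ examples.

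We also prove that the exponent is optimal up to a constant. Every black-box conversion running in subexponential time needs $M^{\Omega(\log(1/\alpha))}$ examples, even when the queries are fixed in advance.

## 1 Introduction

Differential privacy (Dwork et al., 2006) limits what an algorithm reveals about any one of its inputs. In the private PAC model of Kasiviswanathan et al. (2011), a learner must publish an accurate classifier subject to this constraint. Statistically, this model is closely tied to online learning. A class that can be learned online with $M$ mistakes can be privately learned from $\mathrm{poly}(M)$ examples (Alon et al., 2022; Ghazi et al., 2021). Computationally, the connection breaks.

**Theorem 1.1 (Bun, Cohen and Desai, 2024; informal).** Under cryptographic assumptions, some concept class has a polynomial-time online learner with a polynomial mistake bound but no polynomial-time private PAC learner, even for error $1/4$.

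This strengthens a separation of Bun and Zhandry (2016). Both results concern learners that publish a hypothesis. The main alternative is *private prediction* (Dwork and Feldman, 2018), in which the hypothesis stays hidden and only answers to classification queries are released.

**Question 1.2.** Can every efficient online learner be converted into an efficient private predictor that answers any polynomial number of arbitrary queries from a sample of fixed polynomial size?

Earlier generic constructions each give up part of this goal.

- A noisy vote among independently trained hypotheses is efficient, but its sample size grows as $\sqrt T$ for $T$ queries (Dwork and Feldman, 2018; Bassily et al., 2018).
- If the queries come from the training distribution, they can be labeled and used for further training (Papernot et al., 2017; Bassily et al., 2018). Naor et al. (2023) use this to answer an endless stream while also protecting the queries. Stemmer (2024) requires only a fraction of the queries to come from the training distribution. The generic constructions in these last two papers are not computationally efficient.
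- Yan (2026) obtains polylogarithmic dependence on $T$ for every VC class when the stream is fixed in advance. That result concerns sample complexity and does not give a polynomial-time algorithm for general classes.

A different model, in which the true label follows each query, is studied by Kaplan et al. (2023) and Sanyal (2026). Here no query ever comes with a label.

There is reason to expect a negative answer to Question 1.2. The attacks behind Theorem 1.1 only evaluate the learner's hypothesis. Moreover, cryptographic attacks rule out efficient private answers to much more than $n^2$ general counting queries on $n$ records (Ullman, 2013). Nevertheless, the answer is positive for every constant error.

**Theorem 1.3 (Informal).** Suppose a class over $\{0,1\}^d$ can be learned to small constant error from $m$ examples. Then it has an $(\varepsilon,\delta)$-private predictor with error $\alpha$ for $T$ adaptive queries, using
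$$n=m^{O(\log(1/\alpha))}\cdot \mathrm{poly}\big(d,1/\varepsilon,\log(1/\delta)\big)\cdot\log T$$
examples. The predictor uses the learner as a black box and takes $\mathrm{poly}(n)$ steps and calls to the learner per query.

A mistake bound of $M$ gives $m=O(M)$. Thus Theorem 1.1 has no analogue for prediction. When $m$ is constant, as it is for the class of Bun, Cohen and Desai, our predictor is polynomial in $1/\alpha$ as well.

In general the bound is only quasi-polynomial in $m$ and $1/\alpha$ together. Our second result shows that this is necessary for a generic conversion.

**Theorem 1.4 (Informal).** Every subexponential-time black-box conversion from online learners with mistake bound $M$ to private predictors with error $\alpha$ needs $M^{\Omega(\log(1/\alpha))}$ examples. This already holds for a fixed stream of $M^{O(\log(1/\alpha))}$ queries.

The formal statements are Theorems 4.1 and 5.2. Both are unconditional. The second applies only to black-box conversions, and we do not construct a class that is hard for all efficient predictors.

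### 1.1 Techniques

We follow a familiar plan. Hypotheses trained on disjoint parts of the sample act as teachers. A public student proposes an answer, and privacy is spent only when the teachers overrule it, as in private multiplicative weights (Hardt and Rothblum, 2010). It is tempting to let the student be the online learner and to count each overruled query as one of its mistakes. But the teachers may be wrong on adversarial queries, and a mistake bound says nothing about mislabeled data.

We therefore never ask whether a label is true. We ask whether the labeled query is *as useful to the learner as some real data*. The expected error of a learner trained on $m$ draws from $\mu$ is a polynomial of degree $m$ in $\mu$, and its gradient can be estimated privately. We begin with $\mu$ equal to the real distribution. Whenever a query scores as well as the better half of the remaining real data, we move a little mass from the worse half onto that query. The error barely increases. Once the real mass is well below $1/m$, the student can be trained on queries alone.

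As the real mass shrinks, so may the set of acceptable queries. We compensate by starting another copy of the process on the mass that has been released. The copies hold disjoint real mass, and each unfinished copy holds $\Omega(1/m)$, so only $O(m)$ copies are needed. Consequently, at every moment either a constant fraction of the real distribution is acceptable or we have a public weak hypothesis.

We stack $O(\log(1/\alpha))$ such procedures with boosting weights. Each one changes $\mathrm{poly}(m)$ times, and every change restarts the procedures after it. This gives the exponent in Theorem 1.3.

Replacing data by computationally equivalent data is in the spirit of the dense model theorem (Reingold et al., 2008). Each exchange resembles a pairwise Frank–Wolfe step (Lacoste-Julien and Jaggi, 2015), and the weights follow AdaBoost (Freund and Schapire, 1997).

For the lower bound, we build a learner that prefers spurious features. The query times are the leaves of a tree of depth about $\log(1/\alpha)$. Each node has a feature that agrees with the apparent labels of the queries below it. Trained on past queries alone, the learner either refuses or uses a feature that is no longer relevant. Each new query nevertheless looks like a real example from a set of mass greater than $\alpha$. The predictor must therefore use its private sample in every round, and a fingerprinting argument applies (Tardos, 2008; Bun, Ullman and Vadhan, 2014).

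## 2 Preliminaries

### 2.1 PAC and Online Learning

Let $X=\{0,1\}^d$ and $\mathcal Z=X\times\{\pm1\}$. Let $\mathcal F$ be a class of functions $X\to\{\pm1\}$. A distribution $w$ on $\mathcal Z$ is *realizable* if some $f\in\mathcal F$ agrees with every example in its support. Write $\mathrm{err}_w(h)=\Pr_{(x,y)\sim w}[h(x)\ne y]$.

**Definition 2.1.** A *base learner* for $\mathcal F$ with sample size $m\ge2$ is a randomized algorithm $A$ such that, for every realizable $w$,
$$\mathbb E_{Z\sim w^m}\big[\mathrm{err}_w(A(Z))\big]\le 1/100.$$

By imposing a time limit, we assume that $A$ returns an evaluable hypothesis on every input, realizable or not. A PAC learner with error and failure probability $1/200$ is a base learner.

**Definition 2.2 (Littlestone, 1988).** A map $L:\mathcal Z^*\times X\to\{\pm1\}$ defines an online learner that keeps the list $Z$ of its past mistakes, with their correct labels, and predicts $L(Z,x)$ on $x$. It *learns $f$ with mistake bound $M$* if it errs at most $M$ times on every sequence labeled by $f$.

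Suppose $L$ learns every $f\in\mathcal F$ with mistake bound $M$. Run it on $m=100M$ random examples, stop before a uniformly random round, and output its current hypothesis. The expected error is at most $M/m$, so this is a base learner.

**Lemma 2.3 (Boosting; Schapire, 1990).** A base learner can be converted, in a black-box way, into a learner with expected error at most $\gamma$ on every realizable distribution. The conversion uses $\mathrm{poly}(m,d,1/\gamma)$ examples, steps and calls.

### 2.2 Differential Privacy

A randomized algorithm $P$ is *$(\varepsilon,\delta)$-private* if
$$\Pr[P(S)\in E]\le e^\varepsilon\Pr[P(S')\in E]+\delta$$
for every event $E$ and all datasets $S,S'$ differing in one entry. We omit $\delta$ when it is zero. A function has *sensitivity* $\Delta$ if changing one entry changes it by at most $\Delta$. We treat sampling from the Laplace distribution $\mathrm{Lap}(b)$ as one step.

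**Lemma 2.4 (Dwork et al., 2006, 2009; Lyu et al., 2017).**

1. Adding $\mathrm{Lap}(b)$ noise to a function of sensitivity $\Delta$ is $(\Delta/b)$-private.
2. The procedure AboveThreshold draws $\rho,\nu_1,\nu_2,\ldots\sim\mathrm{Lap}(b)$ and receives adaptively chosen functions $q_t$ of sensitivity $\Delta$. It reports the first $t$ with $q_t+\nu_t\ge\rho$ and stops. This procedure is $(3\Delta/b)$-private.

**Lemma 2.5 (Composition; Bun and Steinke, 2016).** An adaptive composition of algorithms that are $\varepsilon_1,\ldots,\varepsilon_k$-private is $\big(V/2+\sqrt{2V\ln(1/\delta)},\,\delta\big)$-private, where $V=\sum_i\varepsilon_i^2$.

### 2.3 Private Prediction

A *predictor* receives $S\in\mathcal Z^n$ and interacts with an adversary for $T$ rounds. In round $t$ it fixes a hidden hypothesis $h_t$, receives a query $x_t\in X$, and answers $h_t(x_t)$. The adversary is computationally unbounded and may choose each query using all previous answers.

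**Definition 2.6.** A predictor is *$(\varepsilon,\delta)$-private* if, for every adversary, the transcript is an $(\varepsilon,\delta)$-private function of $S$. It is *$(\alpha,\beta)$-accurate* for $\mathcal F$ if, for every realizable $D$ and every adversary,
$$\Pr_{S\sim D^n}\big[\mathrm{err}_D(h_t)\le\alpha\text{ for all }t\le T\big]\ge1-\beta.$$

The queries are public, and none of them need be drawn from $D$.

## 3 Weak Learning from Untrusted Examples

Fix a base learner $A$ with sample size $m$, and set
$$\xi=\frac1{400m^2},\qquad \sigma=\frac1{200m},\qquad F=\Big\lceil\frac3\xi\ln\frac2\sigma\Big\rceil,\qquad \eta=\frac1{800mF}.$$
An integer $K$ and noise scales $b_1,b_2$ will be chosen in Section 4.

### 3.1 Scores

The training set is divided into batches, each consisting of $K$ equal groups. It is accessed only through *scores*.

To build a score, take the next unused batch and run the same randomized procedure independently on each group. Each run outputs a function $\mathcal Z\to\{0,1\}$, called a *record*. The score $\hat g$ is the average of the $K$ records. Each score has a *target* $g$ that it is meant to approximate. It is *faithful* if $|\hat g(z)-g(z)|\le\eta$ for every $z\in\mathcal Z$.

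A *reading* of $\hat g$ at $z$ is $\hat g(z)+\nu$, where $\nu$ is fresh $\mathrm{Lap}(b_1)$ noise clipped to $[-\eta,\eta]$. The procedure producing a record may take readings of older scores. Those readings are used for nothing else.

To *estimate* a probability, build a score whose records are constant functions, each indicating the outcome of one trial. Take one reading and truncate it to $[0,1]$. If the score is faithful, the estimate has error at most $2\eta$.

### 3.2 The Exchange Procedure

We now describe one *level* of the predictor. It works with a fixed realizable distribution $w$, and Section 4 explains how to sample from $w$. The level is *waiting* until it outputs a hypothesis, after which it is *finished*.

A level maintains *pools*, defined by a history of operations. To *replay* the history on an example $z$, declare $z$ free and process the operations in order, using fresh randomness.

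- $\mathsf{Open}(i)$: if $z$ is free, pool $i$ takes it and now holds it.
- $\mathsf{Feed}(i,z^*,\hat g,\theta)$: if pool $i$ holds $z$ and a reading of $\hat g$ at $z$ is at least $\theta$, then with probability $\xi$ the example $z$ is *exchanged for $z^*$*. In that case $z$ becomes free again.

For $z\sim w$, let $s_i$ be the probability that pool $i$ holds $z$ at the end of the replay.

Define a distribution $\mu_i$ as follows. Draw $z\sim w$ and replay, conditioned on pool $i$ taking $z$ when it opens. Output $z$ if pool $i$ still holds it. Otherwise output the example for which pool $i$ exchanged it.

For any distribution $\mu$ on $\mathcal Z$, realizable or not, let
$$\ell(\mu)=\mathbb E_{Z\sim\mu^m}\big[\mathrm{err}_w(A(Z))\big].$$
Let $g_i(z)$ be the expected value of $\mathrm{err}_w(A(Z))$ when $Z\sim\mu_i^m$ and a uniformly random entry of $Z$ is then replaced by $z$. A record with expectation $g_i$ stores that position, the other $m-1$ examples, coins for $A$, and a test example from $w$. On input $z$, it runs $A$ and reports whether the test example is misclassified.

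> **Algorithm 1: One level.**
>
> **Refresh$(i)$.**
> 1. Build a score $\hat g_i$ with target $g_i$.
> 2. Let $R_i(\theta)$ be the probability that $z\sim w$ is held by pool $i$ and a reading of $\hat g_i$ at $z$ is at least $\theta$. Obtain an estimate $\hat R_i(\theta)$ for each $\theta\in\{-\eta,0,\eta,\ldots,1+2\eta\}$.
> 3. Let $\theta_i$ be the largest of these values with $\hat R_i(\theta_i)\ge\hat R_i(-\eta)/2$.
>
> **Initialize.** Append $\mathsf{Open}(1)$ to the history and refresh pool 1.
>
> **When an example $z^*$ is fed to pool $i$:**
> 1. Append $\mathsf{Feed}(i,z^*,\hat g_i,\theta_i)$ and estimate $s_i$.
> 2. If the estimate exceeds $\sigma$, refresh pool $i$ and estimate $\sum_j s_j$. If this last estimate is below $0.05$, open a new pool and refresh it.
> 3. Otherwise, finish. For each feed to pool $i$, estimate the probability that $z\sim w$ is exchanged in that operation. Normalize these estimates to get a distribution $\hat\mu$ on the fed examples. Run $A$ on $K$ independent samples from $\hat\mu^m$ and output the majority vote $h$.

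A feed is *admissible* if $\hat g_i(z^*)\le\theta_i+10\eta$. This does not require the label of $z^*$ to be correct.

### 3.3 Analysis

Throughout this subsection, assume that all scores are faithful and all feeds are admissible. While the level waits, three facts follow directly from the algorithm.

- A pool opens with mass at least $0.94$.
- Every pool has $s_i\ge\sigma-2\eta\ge\sigma/2\ge18\eta$.
- We have $\sum_i s_i\ge0.04$ between feeds, since opening a pool raises this sum to 1.

The quantities $s_i$, $\mu_i$ and $R_i$ change only when pool $i$ is fed.

**Lemma 3.1.** After pool $i$ is refreshed, $R_i(\theta_i)\ge s_i/3$ and
$$\Pr_{z\sim w}\big[\text{pool $i$ holds $z$ and }\hat g_i(z)<\theta_i+2\eta\big]\ge s_i/3.$$

*Proof.* We have $R_i(-\eta)=s_i$ and $R_i(1+2\eta)=0$. Since $s_i\ge18\eta$, the last grid point is not selected. The choice of $\theta_i$ therefore gives
$$R_i(\theta_i)\ge s_i/2-3\eta\ge s_i/3,\qquad R_i(\theta_i+\eta)\le s_i/2+3\eta\le 2s_i/3.$$
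If $\hat g_i(z)\ge\theta_i+2\eta$, then every reading at $z$ is at least $\theta_i+\eta$. Such examples thus account for at most $2s_i/3$ of the held mass. ∎

**Lemma 3.2.** A level opens at most $25m$ pools, and each is fed at most $F$ times. While the level waits,
$$\Pr_{z\sim w}\big[\hat g_i(z)<\theta_i+2\eta\text{ for some pool }i\big]\ge1/75.$$

*Proof.* Just before a pool opens, the existing pools hold total mass at most $0.06$, and each holds at least $\sigma/2$. So there are at most $24m$ of them.

By Lemma 3.1, each feed multiplies $s_i$ by at most $1-\xi/3$. After $F$ feeds we would have $s_i\le\sigma/2$, at which point the level finishes.

Finally, a replay leaves $z$ in at most one pool. Summing the second bound of Lemma 3.1 over the pools gives probability at least $0.04/3=1/75$. ∎

The next lemma is the reason that false labels do no harm.

**Lemma 3.3.** If the level finishes, then $\ell(\hat\mu)\le0.11$. Except with probability $e^{-K\eta^2}$ over the final runs of $A$, we then have $\mathrm{err}_w(h)\le1/4$.

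*Proof.* Let $i$ be the pool that finishes, and let $a\ge0.94$ be its mass when it opened. At that time $\mu_i$ is realizable and $w=a\mu_i+(1-a)w'$ for some distribution $w'$. Hence initially
$$\ell(\mu_i)\le0.01+0.06=0.07.$$

Consider a feed of $z^*$ to pool $i$. It adds to $\mu_i$ the signed measure
$$\Delta=\tau(\mathbf 1_{z^*}-\pi).$$
Here $\mathbf 1_{z^*}$ is a point mass, $\pi$ is the distribution of the examples exchanged in this operation, and $\tau=\xi R_i(\theta_i)/a\le\xi$.

Every $z$ in the support of $\pi$ has a possible reading of at least $\theta_i$, so $g_i(z)\ge\theta_i-2\eta$. Admissibility gives $g_i(z^*)\le\theta_i+11\eta$. Thus $\int g_i\,d\Delta\le13\eta\tau$.

Now $\ell(\mu_i+\Delta)$ is the integral of a $[0,1]$-valued function against $(\mu_i+\Delta)^m$. Expand this product. The terms with exactly one factor $\Delta$ sum to $m\int g_i\,d\Delta$. Since $\|\Delta\|_1\le2\tau$ and $2m\tau\le1$, the higher terms have total absolute value at most
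$$\sum_{j\ge2}\binom mj(2\tau)^j\le(2m\tau)^2.$$
Therefore
$$\ell(\mu_i+\Delta)-\ell(\mu_i)\le\tau\,(13m\eta+4m^2\xi)\le0.02\,\tau.$$
Pool $i$ exchanges an example at most once, so the values of $\tau$ over all its feeds sum to at most 1. Thus $\ell(\mu_i)\le0.09$ when the level finishes.

At that point $a\mu_i$ consists of at most $F$ point masses on fed examples, together with held mass $s_i\le\sigma+2\eta$. Its $\ell_1$ distance from the estimated point masses is at most $\sigma+2\eta(F+1)\le2\sigma$. After normalization, the total variation distance between $\mu_i$ and $\hat\mu$ is at most $2\sigma/a$. Hence
$$\ell(\hat\mu)\le0.09+2m\sigma/0.94\le0.11.$$

By Hoeffding's inequality, the $K$ hypotheses have average error at most $1/8$, except with probability $e^{-K\eta^2}$. Their majority errs only where at least half of them do, so its error is at most $1/4$. ∎

## 4 Efficient Private Predictor

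**Theorem 4.1.** Let $A$ be a base learner for $\mathcal F$ with sample size $m$. Let $\alpha,\beta,\delta\in(0,1/2]$, $\varepsilon\in(0,1]$ and $T\ge2$. There is an $(\alpha,\beta)$-accurate, $(\varepsilon,\delta)$-private predictor for $\mathcal F$ that answers $T$ queries using
$$n=m^{O(\log(1/\alpha))}\cdot\mathrm{poly}\big(d,1/\varepsilon,\log(1/\beta\delta)\big)\cdot\log T$$
examples. Initialization and each query take $\mathrm{poly}(n)$ steps, including black-box calls to $A$ and its hypotheses.

Let $D$ be the training distribution. We use $J=\lceil75\ln(4/\alpha)\rceil$ levels. Level $j$ defines a function $\phi_j:\mathcal Z\to[0,2]$.

- If the level has finished with hypothesis $h^{(j)}$, then $\phi_j(x,y)=2^{-y\,h^{(j)}(x)}$.
- If it is waiting, then $\phi_j(z)$ is the probability that, for each of its pools $i$, a fresh reading of $\hat g_i$ at $z$ is at least $\theta_i+3\eta$.

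Define
$$\omega_1=1,\qquad \omega_{j+1}=\omega_j\phi_j+\alpha/300.$$
Level $j$ runs Algorithm 1 on the realizable distribution $w_j$ proportional to $\omega_jD$. This distribution depends only on the earlier levels.

We also build a *teacher score* $\hat g_0$. Each of its records trains a hypothesis $h$ with expected error at most $\alpha/16$, using Lemma 2.3, and maps $(x,y)$ to $\mathbb I[h(x)=y]$. Its target $g_0$ is the expectation of a record.

> **Algorithm 2: The predictor.**
>
> **Initialize.** Build $\hat g_0$, initialize levels $1,\ldots,J$ in order, and draw $\rho$. The variables $\rho$ and $\nu_t$ are $\mathrm{Lap}(b_2)$ noise clipped to $[-\eta,\eta]$.
>
> **In round $t$:**
> 1. Draw $\nu_t$ and receive the query $x$.
> 2. Let $v(x)$ be the majority vote of the finished levels, with ties resolved to $+1$. Put $z=(x,-v(x))$ and
> $$q(x)=\min\Big\{\hat g_0(z)-\tfrac12,\ \max_i\big(\theta_i+6\eta-\hat g_i(z)\big)\Big\}.$$
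> The maximum is over all pools of waiting levels, and is $-1$ if there are none.
> 3. If $q(x)+\nu_t<\rho$, answer $v(x)$.
> 4. Otherwise raise an *alarm* and answer $-v(x)$. Take a reading at $z$ of the score of every pool in a waiting level. Feed $z$ to the pool $i$ maximizing $\theta_i$ minus its reading. Restart all levels after the one containing that pool, in order, and redraw $\rho$.

The hypothesis $h_t$ is the answering rule after $\nu_t$ has been drawn. The restarts ensure that $w_j$ stays fixed during each run of level $j$. If a level is about to exceed $25m$ pools or $F$ feeds to a pool, or if an instruction is undefined, the predictor aborts and answers $+1$ from then on.

### 4.1 Analysis

**Sampling.** Evaluate the recursion for $\omega_j(z)$ with each probability $\phi_l(z)$ replaced by the indicator of its defining event. The result has mean $\omega_j(z)$ and lies in $[\alpha/300,\,3^J]$. Accepting $z\sim D$ with probability equal to this result divided by $3^J$ produces a sample from $w_j$. A further rejection step, using a replay, produces a sample from $\mu_i$.

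As long as the earlier scores are faithful, each attempt succeeds with probability $\alpha^{O(1)}$. We give each record enough examples that it runs out with probability at most $\eta/2$. If it does run out, it is the zero function. A group of $\mathrm{poly}(m,d,1/\alpha)$ examples suffices, also for the teacher score.

**Parameters and running time.** List the numbers of feeds received by the current runs of levels $1,\ldots,J$. Every alarm increases this vector lexicographically. So there are fewer than $(25mF+1)^J$ alarms before any abort.

Initialization and each alarm create $\mathrm{poly}(m,J)$ scores. We can therefore fix
$$W=m^{O(\log(1/\alpha))}\,\mathrm{poly}(d),$$
independent of $K$ and $T$, that bounds all of the following:

- the number of draws of $\rho$;
- the number of scores and the number of pools;
- the size of a group;
- the number of readings used to produce one record.

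Then $n=KW^2$ examples suffice, and at most $3KW^2$ readings are taken in total. Set
$$b_1=\frac{\eta}{\ln(48KW^2/\delta)},\qquad b_2=\frac{\eta}{\ln(16(T+W)/\delta)}.$$
Choose $K$ so that
$$K\ge\frac{2}{\eta^2}\Big(d+3+\ln\frac W\beta\Big)\qquad\text{and}\qquad \frac{6W^3}{Kb_1^2}+\frac{9W}{K^2b_2^2}\le\frac{\varepsilon^2}{8\ln(2/\delta)}.\tag{1}$$
This is possible with $K=\mathrm{poly}(W,1/\varepsilon,\log(1/\beta\delta))\log T$, which gives the stated sample size.

Records store their examples explicitly, so evaluating a record never requires evaluating an older score. The running time is therefore polynomial in $n$.

**Lemma 4.2.** Algorithm 2 is $(\varepsilon,\delta)$-private.

*Proof.* First consider the algorithm without clipping of the Laplace noise. Fix an adversary and neighboring datasets. The differing example belongs to one group of one batch. Let $\hat g$ be the score built from that batch.

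Couple the two runs so that they agree until $\hat g$ is built and the two versions of $\hat g$ share all but one record. This is possible because the readings used to produce a record affect nothing else. Fix everything up to this point, including both versions of $\hat g$. They differ by at most $1/K$ everywhere.

The rest of the run accesses $\hat g$ only through readings and through runs of AboveThreshold, one for each draw of $\rho$. Everything else, including the construction of later scores from the other batches, is post-processing.

Each reading is $1/(Kb_1)$-private. Given the earlier outputs, $q(x)$ has sensitivity $1/K$, since minima and maxima preserve this bound. So each run of AboveThreshold is $3/(Kb_2)$-private.

No score is built or read during a run of AboveThreshold. We may therefore pad the accesses to a fixed schedule of $W$ such runs and $W+1$ blocks of $3KW^2$ readings. The sum of the squared privacy parameters is at most the left side of the second inequality in (1). By Lemma 2.5, the unclipped algorithm is $(\varepsilon,\delta/2)$-private.

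On any input, the probability that clipping changes some noise variable is at most $\delta/8$. Restoring it adds at most $(1+e^\varepsilon)\delta/8\le\delta/2$ to the second privacy parameter. ∎

**Lemma 4.3.** Algorithm 2 is $(\alpha,\beta)$-accurate.

*Proof.* An alarm requires $q(x)\ge-2\eta$, so some pool has $\hat g_i(z)\le\theta_i+8\eta$. Choosing a pool by readings loses at most $2\eta$. Thus every feed is admissible.

An unused batch is independent of the interaction so far. Suppose all previous scores are faithful. Then the records of the next score are conditionally independent, and their expectation is within $\eta/2$ of the target. Hoeffding's inequality and a union bound over $\mathcal Z$ show that the score is unfaithful with probability at most $2^{d+2}e^{-K\eta^2/2}$.

By (1) and Lemma 3.3, with probability at least $1-\beta$ all scores are faithful and every finished level has error at most $1/4$ on its distribution. Assume this event. By Lemma 3.2, the predictor never aborts.

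Fix a round. A finished level satisfies
$$\mathbb E_{w_j}\phi_j\le\tfrac34\cdot\tfrac12+\tfrac14\cdot2=\tfrac78.$$
For a waiting level, $\phi_j$ vanishes on the set in Lemma 3.2, so $\mathbb E_{w_j}\phi_j\le74/75$. In either case,
$$\mathbb E_D\,\omega_{j+1}\le\tfrac{74}{75}\,\mathbb E_D\,\omega_j+\alpha/300.$$
It follows that
$$\mathbb E_D\,\omega_{J+1}\le e^{-J/75}+\alpha/4\le\alpha/2.\tag{2}$$

By Markov's inequality, all but $\alpha/2$ of the mass of $D$ has $g_0(x,y)\ge7/8$. Such examples satisfy $\hat g_0(x,y)\ge3/4$ and $\hat g_0(x,-y)\le1/4$. Consider one of them.

**Case 1: $v(x)=y$.** Then $q(x)\le-1/4$. There is no alarm, and the answer is correct.

**Case 2: $v(x)\ne y$, and $\hat g_i(x,y)\le\theta_i+4\eta$ for some pool of a waiting level.** Then $q(x)\ge2\eta$. There is an alarm, and the answer is correct.

**Case 3: neither holds.** Every waiting level has $\phi_j(x,y)=1$. Since the vote is wrong, the product of $\phi_j(x,y)$ over the finished levels is at least 1. Hence $\omega_{J+1}(x,y)\ge\prod_j\phi_j(x,y)\ge1$.

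By (2), Case 3 has mass at most $\alpha/2$. The total error is at most $\alpha$. ∎

This completes the proof of Theorem 4.1.

### 4.2 Consequences

**Corollary 4.4.** For every constant $\alpha>0$, every efficiently online learnable or efficiently PAC learnable class has a polynomial-time private predictor with error $\alpha$ against adaptive queries. Its sample size is a fixed polynomial in the other parameters times $\log T$.

**Corollary 4.5.** The class $\mathsf{LEncThr}$ used to prove Theorem 1.1 has such a predictor whose time and sample size are also polynomial in $1/\alpha$.

*Proof.* The class consists of thresholds on encrypted values. Given a positive example, one can efficiently check whether another example is a valid ciphertext under the same public parameters, and compare their plaintexts.

Consider the learner that accepts exactly the valid ciphertexts no larger than its largest positive example, and rejects everything if it has none. It errs on a fresh example only if that example is the unique largest positive one among $m+1$ draws. By symmetry, its expected error is at most $1/(m+1)$. Apply Theorem 4.1 with $m=99$. ∎

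## 5 Hardness of Black-Box Conversion

We prove the lower bound under an accuracy requirement weaker than Definition 2.6.

**Definition 5.1.** Fix $d,M,T$ and $n$. A *black-box conversion with error $\alpha$ and privacy $(\varepsilon,\delta)$* is a predictor with oracle access to a map $L$, such that the following hold whenever $L$ learns a function $f$ with mistake bound $M$.

1. The predictor is $(\varepsilon,\delta)$-private on every fixed stream of $T$ queries.
2. Let $D$ be any distribution labeled by $f$, let $t\le T$, and fix the first $t-1$ queries. If the training set and the $t$-th query are drawn independently from $D$, the $t$-th answer is wrong with probability at most $\alpha$.

Theorem 4.1 gives such a conversion, with error $\alpha+\beta$.

**Theorem 5.2.** Let $\lambda$ be sufficiently large, and let $B\ge2$ and $C\ge1$ be integers with $T=B^C\le2^{\lambda/2}$. There is $M=O(BC^2\lambda^2)$ for which the following holds with $d=6\lambda$. Every black-box conversion with error $2^{-C-6}$, privacy $\big(1,\,1/(8n\ln(10n))\big)$ and total running time at most $2^\lambda$ satisfies
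$$n\ln(10n)\ge\sqrt T/6.$$

Taking $B=\lambda$ gives $M=O(\lambda^5)$ and $n=M^{\Omega(C)}$. Since $C=\log_2(1/\alpha)-6$, this proves Theorem 1.4.

### 5.1 A Learner That Prefers Spurious Features

Identify the times $1,\ldots,T$ with the leaves of a complete $B$-ary tree of depth $C$. A node $v$ is an interval of times. Write $|v|$ for its depth and $\mathrm{start}(v)$ for its first time. The *ancestors* of $t$ are all nodes containing $t$, including the root and the leaf itself.

Let $\mathrm{Front}(t)$ consist of the non-root ancestors of $t$ and all their left siblings. It has at most $BC$ nodes, and
$$v\in\mathrm{Front}(t)\ \text{ and }\ \mathrm{start}(v)\le s\le t\quad\Longrightarrow\quad v\in\mathrm{Front}(s).\tag{3}$$

Set
$$N=2^{3\lambda},\qquad r=8BC\lambda,\qquad \kappa=(2C+1)r,\qquad k=4\kappa+r.$$
Make the following independent random choices.

- **Names.** Choose $N+T$ distinct random elements of $X$, called *valid names*. Of these, $N$ are *ordinary*. The others are the *special* names $x_1,\ldots,x_T$.
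- **Labels.** The target $f$ is uniformly random on valid names and equals $+1$ elsewhere.
- **Features.** For each non-root node $v$ and valid name $x$, choose a uniform sign $\psi_v(x)$. On ordinary names, set $\psi_{\mathrm{root}}=f$.
- **Marks.** For each non-root $v$, every valid name is *marked for $v$* with probability $1/(2BC)$. The exception is that $x_t$ is never marked for a node in $\mathrm{Front}(t)$.
- **Columns.** For each $t$, draw $p_t\in[1/(10n),\,1-1/(10n)]$ with density $1/(\Lambda p(1-p))$. Here the normalizing constant satisfies $\Lambda\le2\ln(10n)$. For each valid name $x$, let $c_t(x)$ be $+1$ with probability $p_t$ and $-1$ otherwise.

Let $Z$ be a list of labeled valid names. We define the features *in the context of $Z$* by $\psi_v^Z(x)=\psi_v(x)$, with one exception. If $v$ is an ancestor of $t$, then $\psi_v^Z(x_t)$ is the *apparent label* of $x_t$. This is $c_t(x')$, where $x'$ is the first name in $Z$ outside $\{x_1,\ldots,x_t\}$. It is $+1$ if there is no such name.

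A name is *early for $v$* if it is some $x_s$ with $s<\mathrm{start}(v)$. A node $v$ *fits* $Z$ if

- fewer than $r$ names in $Z$ are early for $v$, and
- $\psi_v^Z$ disagrees with at most $(2|v|+1)r$ of the labels in $Z$.

> **Algorithm 3: The oracle $L(Z,x)$.** Use the first rule that applies.
> 1. If $x$ occurs in $Z$, return its first listed label.
> 2. If $|Z|<k$, a name in $Z$ repeats, or any supplied name is invalid, return $+1$.
> 3. If $Z$ contains at least $r$ special names and all of its special names are labeled according to $f$, return $f(x)$.
> 4. Return $+1$ if some non-root $v$ has the following property: at least $r$ names in $Z$ are early for $v$, at least $r$ are not, and none of the latter is marked for $v$.
> 5. Return $\psi_v^Z(x)$ for the deepest node $v$ that fits $Z$, breaking ties to the left. Return $+1$ if no node fits.

The hard distribution $D$ is uniform on the ordinary names, labeled by $f$. The hard stream is $x_1,\ldots,x_T$.

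### 5.2 Online Learnability

**Lemma 5.3.** Except with probability $2^{-\lambda}$, the oracle $L$ learns $f$ with mistake bound
$$M=k+r+40\lambda(\kappa+1).$$

*Proof.* Call a non-root node *close* to a set of $4\kappa$ ordinary names if its feature differs from $f$ on at most $\kappa$ of them. For a fixed set, different nodes are close independently, each with probability at most $e^{-\kappa/2}$. There are at most $2T\le e^{\kappa/4}$ nodes. So the probability that some set has $40\lambda$ close nodes is at most
$$N^{4\kappa}\big(2Te^{-\kappa/2}\big)^{40\lambda}\le\big(N^4e^{-10\lambda}\big)^\kappa\le2^{-\lambda}.$$
Assume that no such set exists.

By rules 1 and 2, the list of mistakes consists of distinct valid names. Once it has length at least $k$ and contains $r$ special names, rule 3 prevents all further mistakes.

Suppose it has length at least $k$ but fewer than $r$ special names. Then rule 4 does not apply, and the root fits. Any mistake on an ordinary name is therefore made by the feature of a fitting non-root node. That node is close to the first $4\kappa$ ordinary names in the list, so there are fewer than $40\lambda$ possibilities for it. Each can make at most $\kappa+1$ such mistakes before it ceases to fit permanently. Adding the first $k$ mistakes and at most $r$ mistakes on special names proves the bound. ∎

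### 5.3 What a Predictor Can See

We may assume $n\le\sqrt T\le2^{\lambda/4}$. In all experiments below, we draw ordinary names without replacement. This changes each probability by at most $2^{-\lambda}$.

Consider a run through round $t$ in which the predictor is given some ordinary names and some of $x_1,\ldots,x_t$. Define the *truncated oracle* $L_t$ by three changes to $L$:

- every name not given to the predictor in this run is treated as invalid;
- rule 3 is omitted;
- nodes with $\mathrm{start}(v)>t$ are ignored in rules 4 and 5.

**Lemma 5.4.** The runs with $L$ and $L_t$ agree except with probability $2^{-\lambda}$.

*Proof.* Consider the run with $L_t$. Given the names supplied to the predictor, this run is independent of the remaining valid names. It is also independent of $f$ on special names, and of the features and marks of the ignored nodes.

A difference on one of its oracle calls requires one of the following events.

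- The predictor guesses another valid name. Each guess succeeds with probability at most $2^{-3\lambda+2}$.
- It guesses $f$ on at least $r$ special names. This has probability at most $2^{-r}$ per call.
- An ignored node triggers rule 4. At least $r$ specified names must be unmarked, which has probability at most $(1-1/(2BC))^r\le e^{-4\lambda}$ per node and call.
- An ignored node fits. Since $|Z|\ge4\kappa$, this has probability at most $e^{-\kappa/2}\le e^{-4\lambda}$ per node and call.

There are at most $2^\lambda$ calls and guesses, and at most $2T$ nodes. A union bound proves the lemma. ∎

The next lemma says that the queries alone reveal nothing about the current apparent label.

**Lemma 5.5.** Suppose all names in $Z$ belong to $\{x_1,\ldots,x_t\}$. Then $L_t(Z,x)$ is unchanged if the apparent label of $x_t$ is flipped.

*Proof.* Only rule 5 uses apparent labels, so suppose it is reached. For every $v\in\mathrm{Front}(t)$, property (3) shows that all names in $Z$ that are not early for $v$ are unmarked for $v$. Since rule 4 does not apply, either fewer than $r$ names are early for $v$, or fewer than $r$ are not.

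The left siblings of the ancestors of $t$, followed by the leaf $t$, partition $\{1,\ldots,t\}$ into consecutive intervals. All of these nodes belong to $\mathrm{Front}(t)$. No name is early for the first of them, whereas at least $k-1$ names are early for the last.

Let $v$ be the last of these nodes for which fewer than $r$ names are early. It is not an ancestor of $t$. Applying the preceding dichotomy to the next interval shows that all but at most $2r$ names in $Z$ have times in $v$.

Now let $u$ be an ancestor of $t$.

- If $u$ does not contain $v$, then $u$ starts after $v$ ends. At least $k-2r\ge r$ names are early for $u$, so $u$ does not fit.
- If $u$ contains $v$, then $|u|<|v|$. The features $\psi_u^Z$ and $\psi_v^Z$ agree on every special name with time in $v$. Thus, if $u$ fits, then $v$ has at most $(2|u|+1)r+2r\le(2|v|+1)r$ disagreements, and $v$ fits too.

So rule 5 never selects an ancestor of $t$, whichever apparent label $x_t$ has. For every other node, neither its feature nor whether it fits depends on that label. ∎

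### 5.4 Tracing the Training Set

Let $o_1,\ldots,o_n$ be the training names, and let $a_t$ be the answer to $x_t$. In the run with $L_t$, the answer depends on $p_t$ and $c_t$ only through
$$c=(c_t(o_1),\ldots,c_t(o_n)).$$
Write $G_t(c)=\mathbb E[a_t\mid c]$ for this run.

**Lemma 5.6.** For every $t$, we have $G_t(1,\ldots,1)\ge0.8$ and $G_t(-1,\ldots,-1)\le-0.8$.

*Proof.* Replace the $t$-th query by a fresh ordinary name $x$. Accuracy and Lemmas 5.3 and 5.4 show that, with the truncated oracle, the answer differs from $f(x)$ with probability at most $2^{-C-6}+3\cdot2^{-\lambda}$.

For a sign $y$, let $E_y$ be the event that $\psi_u(x)=y$ for every ancestor $u$ of $t$, and that $x$ is unmarked for every node of $\mathrm{Front}(t)$. In particular, $f(x)=y$ on this event. We have
$$\Pr[E_y]\ge2^{-C-1}\cdot\tfrac12=2^{-C-2}.$$
Since $2^C\le2^{\lambda/2}$, the error probability conditioned on $E_y$ is at most $1/16+o(1)\le1/10$.

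This conditioned run has the same distribution as the run with query $x_t$ and $c=(y,\ldots,y)$. To see this, identify $x$ with $x_t$. Neither is early for any node considered by $L_t$. Their marks, their features at non-ancestors of $t$, and their entries in earlier columns have the same joint distribution.

At ancestors of $t$, both have feature $y$ whenever the list $Z$ contains a training name. If $Z$ contains no training name, their values may differ, but Lemma 5.5 shows that the oracle's answer is unaffected. Hence $a_t=y$ with probability at least $9/10$. ∎

The remaining step is a standard fingerprinting calculation. The distribution of $p_t$ is of the kind used by Peter et al. (2024).

*Proof of Theorem 5.2.* Put $\chi_{t,i}=\mathbb I[c_t(o_i)=1]$. Let $\bar G_t(p)$ be the expectation of $G_t(c)$ when the entries of $c$ are independently $+1$ with probability $p$. Differentiating this polynomial gives, for the truncated run,
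$$p(1-p)\,\bar G_t'(p)=\sum_{i=1}^n\mathbb E\big[a_t(\chi_{t,i}-p)\mid p_t=p\big].$$

At either endpoint of the range of $p_t$, all $n$ entries take the more likely sign with probability at least $0.9$. By Lemma 5.6, the endpoint values of $\bar G_t$ differ by at least $1.2$. Integrating against the density of $p_t$, and then applying Lemma 5.4, gives for the actual oracle
$$\sum_{i=1}^n\mathbb E\big[a_t(\chi_{t,i}-p_t)\big]\ge\frac{1.2}\Lambda-O(n2^{-\lambda})\ge\frac1\Lambda.$$
Define $Y_i=\sum_{t=1}^Ta_t(\chi_{t,i}-p_t)$. Then $|Y_i|\le T$ and
$$\sum_{i=1}^n\mathbb E|Y_i|\ge T/\Lambda.\tag{4}$$

Now replace the $i$-th training example by a fresh one. Let $Y_i'$ be the same statistic of the new answers, still using the column entries of the removed name $o_i$.

With the truncated oracle $L_T$, those entries are never accessed. Given the answers and all the $p_t$, the variables $\chi_{t,i}$ are therefore independent with means $p_t$. The second moment of $Y_i'$ is then at most $T/4$. By Lemma 5.4, the actual oracle gives
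$$\mathbb E|Y_i'|\le\sqrt T/2+O(T2^{-\lambda}).$$

For each fixed choice of the construction satisfying Lemma 5.3, the stream is fixed and the two training sets are neighbors. Privacy with $\delta=1/(8n\ln(10n))$ therefore implies
$$\mathbb E|Y_i|\le e\sqrt T/2+\delta T+O(T2^{-\lambda}).$$
Sum over $i$ and compare with (4). We have $n\delta\le1/(4\Lambda)$. Since $n\le2^{\lambda/4}$, the summed error term is also at most $T/(4\Lambda)$ for large $\lambda$. Hence
$$\frac{T}{2\Lambda}\le\frac{en\sqrt T}{2}.$$
Using $\Lambda\le2\ln(10n)$ gives $n\ln(10n)\ge\sqrt T/(2e)\ge\sqrt T/6$. ∎

## 6 Conclusion

Several questions remain open.

- Does the lower bound hold for an explicit class under standard cryptographic assumptions? The main obstacle is to hide the marks and features of future nodes in an efficient implementation of the oracle.
- Can a generic efficient predictor also protect the privacy of adversarially chosen queries? Our students are trained directly on those queries.
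- Does Theorem 4.1 extend to agnostic learning? Our use of boosting relies on every reweighting of the training distribution being realizable.
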